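# Sharp conditions for root-$n$ inference in generalized linear models with unit and feature networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression for areal or network-linked data often gives each unit its own intercept and assumes that linked units have similar intercepts. A second network may relate the features. Sondhi, Cheng and Shojaie proposed de-biased inference for this model in high dimensions. We determine how informative the networks must be for such inference to be possible. For any natural exponential family and any weighted unit network, we construct a de-biased conditional likelihood estimator and prove a Berry–Esseen bound for it. Sparsity is replaced by the number of constant pieces along the feature network. Matching lower bounds hold for binomial outcomes, and for every family when the covariate distributions may be as rough as the intercepts. They yield a necessary and sufficient condition for root-$n$ confidence intervals, in which the unit network enters only through tail sums of its degrees. On a lattice with identically distributed covariates, our intervals remain valid when the intercepts have Laplacian energy $o(\sqrt n)$.

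## 1 Introduction

Disease counts are usually recorded by region, together with many regional covariates. Neighbouring regions share unmeasured risk factors, and a confidence interval for a covariate effect has to allow for them. One flexible approach is the generalized linear model (GLM)
$$\mathbb E[Y_i\mid x_i]=\mu(\alpha_i+x_i'\beta),\qquad i=1,\dots,n,\quad \beta\in\mathbb R^p,$$
in which $\alpha$ varies little over the edges of a known unit network $G_n$. A feature network $G_p$ may also link covariates that are expected to have equal coefficients.

Sondhi, Cheng and Shojaie (2024) fit this model with a lasso penalty and one penalty for each network. Their main result, Theorem 2, states that a de-biased estimator is asymptotically normal when $\beta$ has $s=O(\sqrt n/\log p)$ nonzero entries. The feature network does not relax this condition. The intercepts are restricted only through a product with a tuning parameter, so the theorem does not say how informative $G_n$ must be. Moreover, their Assumption 5 cannot hold as printed. It asks the unpenalized risk to be locally strongly convex in $(\alpha,\beta)$, whereas that risk is constant in the direction $(-Xe_j,e_j)$. We therefore do not rely on their results.

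We give a sharp form of the inference theorem. Let $G_n$ have weights $w_{ii'}$ and Laplacian $L_n$, and let $x_i$ have law $P_i$. We measure the quality of the network by two bounds,
$$\alpha'L_n\alpha\le E_\alpha,\qquad \sum_{i\sim i'}w_{ii'}\,\mathrm{TV}(P_i,P_{i'})^2\le E_x, \tag{1}$$
where TV is total variation distance. Thus $E_x=0$ for identically distributed covariates, and $E_x=\infty$ allows their distribution to change freely over the network. Order the weighted degrees as $d_{(1)}\ge\dots\ge d_{(n)}$ and put
$$T_m=\sum_{i=m}^n d_{(i)},\qquad \rho(T)=\frac{E_\alpha+\sqrt{E_\alpha\min(E_x,T)}}{T},\qquad \rho_m=\rho(T_m),$$
with $\rho(0)=\infty$. Let $k$ bound the number of constant pieces of $\beta$ along a depth-first ordering of $G_p$. One can always take $k=2s+1$, and $k$ can be bounded even when $s>n$.

We show that intervals of length $O(n^{-1/2})$ exist when
$$k\log(np)=O(\sqrt n)\quad\text{and}\quad \rho_{\lceil qn\rceil}=O(n^{-1/2})\ \text{ for some fixed }q\in(0,1]. \tag{2}$$
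For binomial outcomes, and for all families when $E_x\ge E_\alpha$, condition (2) is also necessary. Corollary 2 gives the exact statement. With $o$ in place of $O$, our estimator is asymptotically normal.

The square lattice shows the size of the gain. In the Gaussian case, the minimax mean squared error for $\alpha$ under (1) has order $\sqrt{E_\alpha/n}$ for $1/n\le E_\alpha\le n$ (Sadhanala et al., 2016). A de-biasing argument that needs this error to be $o(n^{-1/2})$ stops at $E_\alpha=o(1)$. With identically distributed covariates we reach $E_\alpha=o(\sqrt n)$, and in logistic regression no method goes beyond order $\sqrt n$.

Our method does not estimate $\alpha$. It groups the units into small blocks of neighbours and conditions on the outcome total in each block, which removes the common part of the intercepts exactly. The remaining differences act only at second order, because the units in a block are nearly exchangeable.

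Section 2 describes the blocks and a pilot estimator, and discusses related work. Section 3 contains the results on consistency, inference and optimality. All proofs are in the Supplementary Material.

## 2 GLMs on Blocks of Neighbouring Units

Let $\nu$ be a non-degenerate probability measure on $\mathbb R$ with cumulant function $\psi$. Let $Q_\eta$ have $\nu$-density $f_\eta(y)=e^{\eta y-\psi(\eta)}$. Given the design matrix $X$, the outcomes are independent, with
$$Y_i\sim Q_{\eta_i},\qquad \eta_i=\alpha_i+x_i'\beta.$$
The mean function is $\mu=\psi'$. Tilting $\nu$ moves the origin of $\eta$, and rescaling $Y$ absorbs a known dispersion, so the usual canonical GLMs are covered. The target is one coefficient $\beta_j$. We write $\|\cdot\|$ for the Euclidean norm and $\ell=\log(np)$.

### 2.1 Ordering the features

Number the features by depth-first search of $G_p$, one connected component after another. A *run* of $\theta\in\mathbb R^p$ is a maximal interval of indices on which $\theta$ is constant, and $\operatorname{runs}(\theta)$ is their number. Let $J_p$ be the incidence matrix of $G_p$, and let $g$ count the components on which $\beta$ is not identically zero. Lemma 1 shows that
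$$\operatorname{runs}(\beta)\le\min\{2s+1,\ 2\|J_p\beta\|_0+2g+1\}. \tag{3}$$

Let $\mathcal A$ be the set of indicator vectors of intervals, scaled to unit norm. It has at most $p^2$ elements and contains $e_j$. Put $\|z\|_*=\max_{a\in\mathcal A}|a'z|$. Expanding $\theta$ over its runs gives, for any vector $z$ and matrix $\Gamma$,
$$|z'\theta|\le \sqrt{\operatorname{runs}(\theta)}\,\|z\|_*\|\theta\|,\qquad |\theta'\Gamma\theta|\le\operatorname{runs}(\theta)\max_{a,\tilde a\in\mathcal A}|a'\Gamma\tilde a|\,\|\theta\|^2. \tag{4}$$

### 2.2 Forming the blocks

Fix a block size $K\ge2$. Draw a subgraph of $G_n$, independently of the data, by one of two rules.

**Rule 1** (any weighted network, $K=2$). Choose $m$ with $d_{(m)}>0$. Activate each unit $i$ independently with probability $\min(1,d_i/d_{(m)})$. An active unit $i$ keeps one edge, taking $(i,i')$ with probability $w_{ii'}/d_i$.

**Rule 2** (connected unweighted network with minimum degree $d$, any $K\le\sqrt n$). Each unit $i$ keeps $\min(d_i,K^2)$ of its edges, chosen uniformly.

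In each component of the subgraph, traverse a rooted spanning tree depth first. List vertices of even depth at their first visit and vertices of odd depth at their last visit. Cut the list into consecutive blocks of size $K$ and discard the remainder. Number all the blocks. Every $K$th block is a *pilot block*, and the others are *main blocks*.

Let there be $N_0$ pilot blocks and $N$ main blocks, and put $\lambda=\sqrt{\ell/N}$. The symbol $\sum_B$ denotes a sum over main blocks. For a block $B$, write $X_B,Y_B,\alpha_B,\eta_B$ for the restrictions to $B$, and $S_B=\sum_{i\in B}Y_i$. Let $o_B$ and $h_B$ be the largest values of $|\alpha_i-\alpha_{i'}|$ and $\mathrm{TV}(P_i,P_{i'})$ within $B$. Define
$$\varepsilon=\frac1N\sum_{\text{all blocks}}o_B^2,\qquad h^2=\frac1N\sum_Bh_B^2\le1.$$

### 2.3 Pilot estimation and tuning

Let $R$ be a known bound on $|\alpha_i|$ and $|x_i'\beta|$. For a pilot block with first two units $i,i'$, put
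$$z_B=x_i-x_{i'},\qquad D_B=Y_i-Y_{i'},\qquad \omega_B=\mathbb 1\{1/M\le|D_B|\le M\}.$$
Define $g_B(t)=-\omega_BD_B/(1+e^{D_Bt})$ for $|t|\le4R$, and continue it along its tangent lines outside this interval. Starting from $b=0$, repeat
$$b\leftarrow\Pi_{k'}\{b-c_1G(b)\},\qquad G(b)=\frac1{N_0}\sum_{\text{pilot}}g_B(z_B'b)\,z_B,$$
for $\lceil C_1\log N\rceil$ steps, and call the result $\tilde\beta$. Here $k'=\lceil C_1k\rceil$, and $\Pi_{k'}$ returns a nearest vector with at most $k'$ runs. It is computed exactly by dynamic programming.

Two more constants, $A$ and $c_0$, appear in Section 3. Given $K$, the constants are chosen in the order $M,\ 1/c_1,\ C_1,\ A,\ 1/c_0$. Each must be sufficiently large in terms of the earlier ones and the constants in the assumptions.

### 2.4 Related methods

Li et al. (2019) introduced the Laplacian penalty on unit intercepts for prediction. Le and Li (2022) and Wang et al. (2024) obtain inference when the intercepts lie in a low-dimensional network subspace. The closest work to Sondhi et al. (2024) is that of Cheng et al. (2023). They de-bias a fusion-penalized Poisson likelihood and obtain conservative intervals, under coordinate sparsity and compatibility conditions linking the penalty to the design. Wang and Loh (2020) treat inference with a feature graph in linear models without unit effects. Datta and Stein (2025) and Huang (2026) characterize estimability of an exposure effect when the confounder is a random field. We know of no earlier necessary and sufficient condition for the class (1) on general networks.

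Several of our tools are borrowed.

- Conditioning on stratum totals is classical (Andersen, 1970; Chamberlain, 1980), and Lindsay (1983) studies its efficiency.
- The pilot score truncates the pairwise likelihood of Liang and Qin (2000), used in high dimensions by Ning et al. (2017). Comparing nearby observations is the pairwise difference method (Honoré and Powell, 2005; Han et al., 2017; Cattaneo et al., 2025).
- The feature ordering comes from Padilla et al. (2018), and the unit ordering from Sekanina (1960).
- The pilot iteration and its analysis follow Jain et al. (2014) and Xu et al. (2020).
- The de-biasing weights adapt those of Javanmard and Montanari (2014).
- Errors given by a product of two roughness terms, with lower bounds from random perturbations, appear for Hölder classes in Robins et al. (2009).
- The sparsity lower bound adapts Cai and Guo (2017) and Javanmard and Montanari (2018) to bounded designs and general families. See Cai et al. (2023) for binary outcomes.

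## 3 Asymptotics and Inference

### 3.1 Asymptotics

Theorems 1–3 are conditional on the blocks. The positive constants $c,C$ may depend on $\nu$, $K$, the tuning constants and the constants in the assumptions. They do not depend on the networks or on $n,p,k,m,E_\alpha,E_x$. All $O_p$ statements are uniform over the models considered.

**Assumption 1 (Bounded predictors).** *The function $\psi$ is finite on a neighbourhood of $[-2R,2R]$, and $|\alpha_i|\le R$ and $|x_i'\beta|\le R$ for all $i$.*

**Assumption 2 (Sparsity).** *We have $\operatorname{runs}(\beta)\le k$, $k\lambda\le c_0$ and $\ell^2\le N$.*

Assumption 1 admits logistic and Poisson regression. When $N\asymp n$, the last two parts of Assumption 2 follow from $k\ell=o(\sqrt n)$. The design may be fixed or random.

**Assumption 3 (Fixed design).** *For constants $c_X,C_X>0$, with $\sum_i$ running over the units in blocks:*

*(i) $N^{-1}\sum_i(x_i'a)^4\le C_X$ for all $a\in\mathcal A$.*

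*(ii) If $\operatorname{runs}(\theta)\le c_X/\lambda$, then $N^{-1}\sum_i(x_i'\theta)^2\le C_X\|\theta\|^2$ and $N_0^{-1}\sum_{\rm pilot}(z_B'\theta)^2\ge c_X\|\theta\|^2$.*

*(iii) There are $u_B\in\mathbb R^K$ with $\mathbf 1'u_B=0$, $\|u_B\|\le C_X$ and $\|N^{-1}\sum_BX_B'u_B-e_j\|_*\le C_X\lambda$.*

**Assumption 4 (Random design).** *The $x_i$ are independent, $\operatorname{Cov}(x_i)\succeq c_xI$, and $\mathbb E\exp\{(x_i'\theta)^2/C_x^2\}\le2$ for all unit vectors $\theta$. Here $0<c_x\le1/2$ and $C_x\ge2$.*

Part (iii) says that bounded de-biasing weights exist in the linear model with block intercepts. Lemma 3 shows that a random design satisfies Assumption 3 with high probability. No inverse matrix is assumed to be sparse.

**Theorem 1 (Consistency).** *Under Assumptions 1 and 2, and either Assumption 3 or 4, with probability at least $1-C/n$,*
$$\|\tilde\beta-\beta\|^2\le C\left(\frac{k\ell}{N}+\varepsilon\right).$$

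### 3.2 Inference

Let $\nu_S$ be the conditional law of a vector with law $\nu^{\otimes K}$ given its sum $S$. We take a version that is invariant under permutations. Put
$$\Psi_S(t)=\log\int e^{t'y}\nu_S(dy),\qquad \kappa(S)=\sup_{t\in[-2R,2R]^K}\int\|y\|^3e^{t'y-\Psi_S(t)}\nu_S(dy).$$
Given $X$ and $S_B$, the vector $Y_B$ has mean $\nabla\Psi_{S_B}(\eta_B)$ and covariance $\nabla^2\Psi_{S_B}(\eta_B)$. Neither changes when a multiple of $\mathbf 1$ is added to $\eta_B$. For Poisson outcomes this conditional law is multinomial, and for binary outcomes it is that of conditional logistic regression.

Let $t_B$ be $X_B\tilde\beta$ with its entries clipped to $[-R,R]$. With $\chi_B=\mathbb 1\{\kappa(S_B)\le M\}$, define
$$U_B=\chi_B\{Y_B-\nabla\Psi_{S_B}(t_B)\},\qquad H_B=\chi_B\nabla^2\Psi_{S_B}(t_B).$$
Let $(v_B)$ be the minimum-norm solution of the convex program
$$\min\sum_Bv_B'H_Bv_B\quad\text{subject to}\quad\Big\|\frac1N\sum_BX_B'H_Bv_B-e_j\Big\|_*\le A\lambda,\quad\max_B\|v_B\|\le A. \tag{5}$$
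If (5) is infeasible, set $v_B=0$. The estimator and its estimated variance are
$$\hat b_j=\tilde\beta_j+\frac1N\sum_Bv_B'\{U_B+H_B(t_B-X_B\tilde\beta)\},\qquad \hat\sigma^2=\frac1{N^2}\sum_Bv_B'H_Bv_B.$$
The part of the error that is linear in the intercepts is $\mathfrak b=N^{-1}\sum_Bv_B'H_B\alpha_B$.

**Theorem 2 (Asymptotic normality).** *Assume the conditions of Theorem 1.*

*(a) With probability at least $1-C/n$, program (5) is feasible and $c\le N\hat\sigma^2\le C$. Moreover, $\hat b_j-\beta_j-\mathfrak b=O_p(N^{-1/2}+k\ell/N+\varepsilon)$, and*
$$\sup_{t\in\mathbb R}\left|\mathbb P\left(\frac{\hat b_j-\beta_j-\mathfrak b}{\hat\sigma}\le t\right)-\Phi(t)\right|\le C\,\frac{k\ell+N\varepsilon}{\sqrt N}.$$

*(b) Always $|\mathfrak b|\le C\sqrt\varepsilon$. Under Assumption 4,*
$$\mathbb E|\mathfrak b|\le C\big(\varepsilon+h\sqrt\varepsilon+\sqrt{\varepsilon/N}\big).$$

For a fixed design, the usual Wald interval is therefore valid when $k\ell=o(\sqrt N)$ and $N\varepsilon\to0$. A random design allows much rougher intercepts.

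**Corollary 1.** *Suppose that Assumptions 1 and 4 and (1) hold, $\operatorname{runs}(\beta)\le k$, and $k\ell=o(\sqrt n)$. Suppose also that either Rule 1 is used with $m=\lceil qn\rceil$ for a fixed $q$ and $\rho_m=o(n^{-1/2})$, or Rule 2 is used and $\rho(nd)=o(n^{-1/2})$. Then*
$$(\hat b_j-\beta_j)/\hat\sigma\longrightarrow_d N(0,1)$$
*uniformly over these models. Hence $\hat b_j\pm1.96\,\hat\sigma$ is an asymptotic 95% confidence interval of length $O_p(n^{-1/2})$.*

Conditioning costs little when the blocks are large. Under Assumption 4, put $V_i=\mu'(\eta_i)$ and
$$\bar x_i=\frac{\mathbb E[V_ix_i]}{\mathbb EV_i},\qquad \mathcal I_i=\mathbb E[V_i(x_i-\bar x_i)(x_i-\bar x_i)'],\qquad\mathcal I=\frac1n\sum_{i=1}^n\mathcal I_i.$$
This is the usual semiparametric information of a generalized partially linear model (Severini and Staniswalis, 1994). The next result concerns the quadratic variance families of Morris (1982), which include the Gaussian, Poisson, binomial, gamma and negative binomial families.

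**Theorem 3 (Variance).** *Suppose that $\mu'=V(\mu)$ for a polynomial $V$ of degree at most two. Suppose that Assumptions 1, 2 and 4 hold, Rule 2 is used, and $k\ell/N+\varepsilon\to0$. For every $\delta>0$, if $K$ and then the tuning constants are large enough,*
$$\mathbb P\big(n\hat\sigma^2\le(1+\delta)[\mathcal I^{-1}]_{jj}\big)\longrightarrow1.$$

### 3.3 Optimality

Fix both networks. Let $\mathcal P$ be the class of models satisfying Assumptions 1 and 4, the bounds (1), and $\operatorname{runs}(\beta)\le k$. The minimax half-length of a 95% interval is
$$r_n=\inf\Big\{r:\ \text{some estimator }\hat b\text{ has }\inf_{\mathcal P}\mathbb P(|\hat b-\beta_j|\le r)\ge0.95\Big\}.$$
Estimators may be randomized.

**Theorem 4 (Minimax bounds).** *The following hold for all large $n$.*

*(a) If $C(k^2\ell+\ell^2)\le m\le n$, then $r_n\le C(m^{-1/2}+k\ell/m+\rho_m)$. The estimator $\hat b_j$ with Rule 1 attains this bound.*

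*(b) Suppose that $k\ge3$, and that the outcomes are binomial or $E_x\ge E_\alpha$. Then for every $m\le n$,*
$$r_n\ge c\big(n^{-1/2}+\min\{m^{-1/2},\rho_m,(\log n)^{-2}\}\big).$$

*(c) If $k\ge5$, $\ell^2\le n$ and $p\ge n^{1+\gamma}$ for a fixed $\gamma>0$, then $r_n\ge c\min\{k\ell/n,\sqrt{\ell/n}\}$.*

**Corollary 2.** *Assume the conditions of parts (b) and (c) of Theorem 4, and $\ell^2=o(n)$. For any sequence of weighted unit networks and feature networks:*

*(a) $r_n=O(n^{-1/2})$ if and only if (2) holds.*

*(b) Let $\rho^*=\min_m(m^{-1/2}+\rho_m)$. If $(k+\log n)\ell\rho^*=O(1)$, then $r_n\asymp\rho^*$.*

*(c) If all degrees are within a constant factor of some $d>0$, $k^2\ell=o(n)$ and $\rho(nd)=O((\log n)^{-2})$, then*
$$r_n\asymp\frac1{\sqrt n}+\frac{k\log p}{n}+\frac{E_\alpha+\sqrt{E_\alpha\min(E_x,nd)}}{nd}.$$

A path, a planar lattice and a bounded-degree expander thus have the same rate, although their spectra are very different. On a $d$-regular network, the root-$n$ threshold for logistic regression is $E_\alpha\asymp d\sqrt n$ when $E_x=0$. For every family it is $E_\alpha\asymp d$ when $E_x=\infty$. In particular, no choice of penalties gives uniformly valid root-$n$ intervals in logistic regression with an uninformative unit network.

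## 4 Discussion

The two networks play different roles. The feature network lowers the effective sparsity. The unit network supplies comparable units, and in the settings of Corollary 2 its value for inference is determined by its degrees.

The results have limits. They concern a new estimator, and we make no claim of normality for the penalized estimator of Sondhi et al. (2024). We use the exponential family likelihood with known dispersion, whereas their assumptions on the outcomes involve only means and tails. The procedure also needs the bounds $k$ and $R$.

For non-binomial outcomes with $E_x<E_\alpha$, the upper bounds hold but we have not matched them. With an identity or log link and identically distributed covariates, omitted intercepts do not bias the slopes (Gail et al., 1984), so we do not expect the term $E_\alpha/T_m$ to be sharp there. The exact rate also remains open when the degrees are very unequal and $k$ exceeds the range of Corollary 2(b).

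---

# SUPPLEMENTARY MATERIAL

## A Technical proofs

We first treat the networks, the design and the conditional information, and then prove the theorems in order. Assumption 2 makes $N$ larger than any given constant, so $N/(2K)\le N_0\le N$.

We use one compactness fact repeatedly. If continuous functions on a compact set increase pointwise to a positive limit, then they are eventually bounded below by a positive constant. Indeed, the sets on which they are positive form an increasing open cover.

### Runs and blocks

**Lemma 1.** *Inequality (3) holds.*

*Proof.* The bound $2s+1$ is immediate. The search of a component crosses each edge of a spanning tree twice. If consecutive features in that component have different coefficients, the walk between their first visits crosses an edge on which $J_p\beta\ne0$. So there are at most $2\|J_p\beta\|_0$ changes within components. There are at most $2g$ changes between components. ∎

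**Lemma 2.** *Assume (1).*

*(a) Under Rule 1, there is an event of probability at least $1-4/m$ on which $N\ge m/12$. The expectations of $\varepsilon$ and $h^2$ over this event are at most $CE_\alpha/T_m$ and $CE_x/T_m$.*

*(b) Under Rule 2, the main blocks cover at least $(1-2/K)n$ units, $\mathbb E\varepsilon\le CE_\alpha/(nd)$ and $\mathbb Eh^2\le CE_x/(nd)$.*

*Proof.* Consider the traversal of one tree. Every second step starts at a vertex of odd depth. If it goes down, its endpoint is listed at that time. If it goes up, its starting point is listed. The root is listed at time zero, so consecutive listings are at most three steps apart.

Each block therefore lies on a stretch of at most $3K$ steps, and different blocks use disjoint stretches. For any pseudometric $\varrho$, the Cauchy–Schwarz inequality gives
$$\sum_{\text{all blocks}}\operatorname{diam}_\varrho(B)^2\le6K\sum_{\text{kept edges}}\varrho(i,i')^2.$$
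We apply this to $|\alpha_i-\alpha_{i'}|$ and to $\mathrm{TV}(P_i,P_{i'})$.

Under Rule 1, an edge is kept with probability at most $2w_{ii'}/d_{(m)}$. The number of active units has mean $\bar m=m-1+T_m/d_{(m)}\ge\max(m,T_m/d_{(m)})$ and variance at most $\bar m$. So it is at least $\bar m/2$ with probability at least $1-4/m$. Every active unit lies in a component of some size $a\ge2$, which yields $\lfloor a/2\rfloor\ge a/3$ pairs. On this event $N\ge\bar m/12$, and (a) follows.

Under Rule 2, an edge is kept with probability at most $2K^2/d$. A component containing a unit with $d_i\ge K^2$ has more than $K^2$ units. In any other component all units kept all their edges, so it is the whole network. Hence at most $n/K$ units are discarded, and at most $n/K$ lie in pilot blocks. Also $N\ge n/(4K)$, which gives (b). ∎

### Random designs

**Lemma 3.** *Suppose that Assumption 4 holds.*

*(a) For every block $B$ and $e\in\mathbb R^p$, there is a function $u_B$ of $X_B$ with $\mathbf 1'u_B=0$, $\|u_B\|\le C\|e\|$ and $\mathbb E X_B'u_B=e$.*

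*(b) If $\ell^2\le N$, Assumption 3 holds with probability at least $1-C/n$. In part (iii) one may use any uniformly bounded functions $u_B(X_B)\perp\mathbf 1$ with $N^{-1}\sum_B\mathbb EX_B'u_B=e_j$, with $C_X$ depending on their bound.*

*Proof.* (a) Let $z$ be the difference of the first two rows of $X_B$. For unit $\theta$ we have $\mathbb E(z'\theta)^2\ge2c_x$ and $\mathbb E(z'\theta)^4\le C$. Hölder's inequality gives $\mathbb E|z'\theta|\ge c$. The compact convex set $\{\mathbb E[z\phi(z)]:|\phi|\le1\}$ has support function $\mathbb E|z'\theta|$, so it contains the ball of radius $c$ about zero. Thus $\mathbb E[z\phi(z)]=e$ for some $|\phi|\le\|e\|/c$. Take $u_B=(\phi,-\phi,0,\dots,0)'$.

(b) For (i), put $W_i=x_i'a$. With probability at least $1-1/n$, we have $W_i^2\le C\ell$ for all $i$ and all $a\in\mathcal A$. For $t=c/\ell$ with $c$ small, the inequality $e^x\le1+xe^x$ gives
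$$\mathbb E\exp\big(tW_i^4\mathbb 1\{W_i^2\le C\ell\}\big)\le1+t\,\mathbb E\big[W_i^4e^{cCW_i^2}\big]\le e^{C't}.$$
Since $N/\ell\ge\ell$, the truncated sum exceeds $C_XN$ with probability at most $e^{-3\ell}$ when $C_X$ is large. A union bound over $\mathcal A$ proves (i).

For (ii), Bernstein's inequality and a union bound show that both Gram matrices are within $C\lambda$ of their means on all pairs from $\mathcal A$, with probability at least $1-C/n$. Apply (4) and take $c_X$ small.

For (iii), suitable functions exist by (a). The variables $a'X_B'u_B$ are independent and uniformly sub-Gaussian, so a union bound applies again. ∎

### Conditional information

Write $\mathcal C=[-2R,2R]^K$. For some $R'>2R$, the function $e^{R'\|y\|_1}$ is integrable under $\nu^{\otimes K}$, and hence under almost every $\nu_S$. So almost surely $\Psi_S$ is smooth near $\mathcal C$ and $\kappa(S)<\infty$. When $\kappa(S)\le M$, the derivatives of $\Psi_S$ of orders one to three are cumulants, and are bounded by $C$ on $\mathcal C$.

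For $t,\eta\in\mathcal C$, let $\mathbb E_\eta$ refer to independent $Y_i\sim Q_{\eta_i}$, $i\le K$, with sum $S$. Define
$$\mathsf H(t,\eta)=\mathbb E_\eta\big[\mathbb 1\{\kappa(S)\le M\}\nabla^2\Psi_S(t)\big],\qquad \Omega(\eta)=\operatorname{diag}(V_i)-\frac{(V_iV_{i'})_{i,i'}}{\sum_iV_i},$$
where $V_i=\mu'(\eta_i)$. Both matrices annihilate $\mathbf 1$, and $\Omega$ is uniformly positive definite on $\mathbf 1^\perp$. The matrix $\mathsf H$ is bounded, jointly continuous, Lipschitz in $t$, and increasing in $M$.

**Lemma 4.** *For large $M$, uniformly in $t,\eta\in\mathcal C$:*

*(a) $\mathsf H(t,\eta)\succeq cI$ on $\mathbf 1^\perp$.*

*(b) If the variance function is quadratic, then $\mathsf H(\eta,\eta)\succeq(1-C_V/K)\,\Omega(\eta)$, where $C_V$ does not depend on $K$ or $M$.*

*Proof.* (a) Let $u\perp\mathbf 1$ be a unit vector, and suppose that $u'\mathsf H(t,\eta)u=0$ for all $M$. All tilts are equivalent measures, so $u'Y$ is almost surely a function of $S$ under $\nu^{\otimes K}$. Exchanging two coordinates with $u_i\ne u_{i'}$ gives $Y_i=Y_{i'}$ almost surely. This contradicts the non-degeneracy of $\nu$. The compactness fact now gives (a).

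(b) Write $V(x)=a_0+a_1x+a_2x^2$, $\mu_i=\mu(\eta_i)$, $V_i'=V'(\mu_i)$ and $Z_i=(Y_i-\mu_i)/V_i$. The function $\phi_i(a)=\mathbb E_{\eta+a\mathbf 1}Z_i$ satisfies
$$\phi_i'=1+V_i'\phi_i+a_2V_i\phi_i^2,\qquad\phi_i(0)=0.$$
Hence $q_i=\phi_i/(1+V_i'\phi_i/2)$ solves $q'=1-(a_1^2-4a_0a_2)q^2/4$ with $q(0)=0$. This equation does not depend on $i$, so $q_i=q_{i'}$ near zero. Equivalently,
$$\phi_i-\phi_{i'}=b_{ii'}\phi_i\phi_{i'},\qquad b_{ii'}=(V_i'-V_{i'}')/2.$$
For $i\ne i'$, it follows that $\mathbb E_\eta[(Z_i-Z_{i'}-b_{ii'}Z_iZ_{i'})e^{aS}]=0$ for all small $a$. Uniqueness of Laplace transforms gives
$$\mathbb E_\eta[Z_i-Z_{i'}\mid S]=b_{ii'}\,\mathbb E_\eta[Z_iZ_{i'}\mid S].$$

Let $\sum_iu_iV_i=0$. Then $\operatorname{Var}(u'Y)=u'\Omega u$ and $u'(Y-\mathbb EY)=K^{-1}\sum_{i\ne i'}u_iV_i(Z_i-Z_{i'})$. Products $Z_iZ_{i'}$ for different unordered pairs are orthogonal. Therefore
$$\operatorname{Var}\big(\mathbb E[u'Y\mid S]\big)\le\mathbb E\Big(\frac1K\sum_{i\ne i'}u_iV_ib_{ii'}Z_iZ_{i'}\Big)^2\le\frac{C'}{K}\,u'\Omega u,$$
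with $C'>0$ independent of $K$. So $\mathbb E\operatorname{Var}(u'Y\mid S)\ge(1-C'/K)u'\Omega u$. This extends to all $u$, because adding a multiple of $\mathbf 1$ changes neither side. The left side is the increasing limit of $u'\mathsf H(\eta,\eta)u$. The compactness fact gives (b) with $C_V=2C'$. ∎

### Proof of Theorem 1

By Lemma 3 we may condition on a design satisfying Assumption 3. We have $c\,\omega_B\le g_B'\le C$ everywhere. For large $M$, non-degeneracy of $\nu$ and the compactness fact give $\mathbb E\omega_B\ge c$.

The function $e^{\eta y+\eta'y'}/(1+e^{(y-y')(\eta-\eta')})$ is symmetric in $(y,y')$, while $\omega_BD_B$ is antisymmetric in the two outcomes. Hence $\mathbb Eg_B(\eta_i-\eta_{i'})=0$. By Hoeffding's inequality and Assumption 3(i), with probability at least $1-C/n$,
$$\Big\|\frac1{N_0}\sum_{\rm pilot}g_B(\eta_i-\eta_{i'})z_B\Big\|_*\le C\lambda,\qquad\max_{a,\tilde a\in\mathcal A}\Big|\frac1{N_0}\sum_{\rm pilot}(\omega_B-\mathbb E\omega_B)(z_B'a)(z_B'\tilde a)\Big|\le C\lambda.$$
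Work on this event. Note that $|g_B(z_B'\beta)-g_B(\eta_i-\eta_{i'})|\le Co_B$. For unit $\theta$ with at most $3k'$ runs, (4), Assumption 3(ii) and $k\lambda\le c_0$ give
$$|\theta'G(\beta)|\le C(\sqrt k\,\lambda+\sqrt\varepsilon),\qquad\frac1{N_0}\sum_{\rm pilot}\omega_B(z_B'\theta)^2\ge c.$$
By the mean value theorem, $G(b)-G(\beta)=\Gamma(b-\beta)$ for a symmetric $\Gamma$ with $c\le\theta'\Gamma\theta\le C$ on these $\theta$. These last two constants do not depend on $c_1$ or $C_1$.

Let $b$ and $b^+$ be successive iterates. Let $\mathcal V$ be the space of vectors constant on the cells of the common refinement of the runs of $b^+$ and $\beta$. Let $\mathcal W\supset\mathcal V$ be obtained by refining also with the runs of $b$. Its elements have at most $3k'$ runs. Let $y$ be the projection of $b-c_1G(b)$ onto $\mathcal V$. Projecting first onto $\mathcal W$ shows that, for small $c_1$,
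$$\|y-\beta\|\le(1-cc_1)\|b-\beta\|+C(\sqrt k\,\lambda+\sqrt\varepsilon).$$

By Pythagoras, $b^+$ is nearest to $y$ among the elements of $\mathcal V$ with at most $k'$ runs. If $\mathcal V$ has at most $k'$ cells, then $b^+=y$. Otherwise it has between $k'$ and $k'+k$ cells. Pairing adjacent cells inside each run of $\beta$ gives at least $(k'-k)/2\ge k$ disjoint pairs. Replace $y$ by $\beta$ on the $k$ pairs that contribute least to $\|y-\beta\|^2$. The result lies in $\mathcal V$ and has at most $k'$ runs. In both cases,
$$\|b^+-y\|^2\le\frac{2k}{k'-k}\|y-\beta\|^2.$$
For large $C_1$ we obtain
$$\|b^+-\beta\|\le(1-cc_1/2)\|b-\beta\|+C(\sqrt k\,\lambda+\sqrt\varepsilon).$$
Finally, $c_X\|\beta\|^2\le4R^2$ by Assumptions 1 and 3(ii). After $\lceil C_1\log N\rceil$ steps, the initial error contributes at most $CN^{-1/2}$. ∎

### Proof of Theorem 2

For part (a), condition on a design satisfying Assumption 3 and on pilot outcomes for which the bound of Theorem 1 holds. Put $r=k\ell/N+\varepsilon$.

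*Feasibility.* Let $\bar H_B=\mathsf H(t_B,\eta_B)$, which is the conditional mean of $H_B$. Set $v_B^*=\bar H_B^+u_B$, where $+$ denotes the pseudoinverse. By Lemma 4(a), $\|v_B^*\|\le C$ and $\bar H_Bv_B^*=u_B$. The variables $a'X_B'(H_B-\bar H_B)v_B^*$ are independent, centred and bounded by $C\|X_Ba\|$. Hoeffding's inequality and Assumption 3 show that $v^*$ is feasible for large $A$, with probability at least $1-C/n$. Work on this event.

Clearly $N\hat\sigma^2\le C$. The constraint for $a=e_j$, together with $A\lambda\le1/2$, gives
$$\frac12\le\frac1N\sum_B(X_Be_j)'H_Bv_B\le C\sqrt{N\hat\sigma^2}.$$
Hence $N\hat\sigma^2\ge c$.

*Expansion.* Let $\bar\alpha_B$ be the average of $\alpha_B$, and put $\Delta_B=\eta_B-t_B-\bar\alpha_B\mathbf 1$. Clipping does not increase the distance to $X_B\beta$, and $\tilde\beta-\beta$ has at most $k+k'$ runs. Assumption 3(ii) therefore gives
$$\frac1N\sum_B\|\Delta_B\|^2\le C(\|\tilde\beta-\beta\|^2+\varepsilon)\le Cr. \tag{6}$$
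Both $\eta_B$ and $t_B+\bar\alpha_B\mathbf 1$ lie in $\mathcal C$. Put $\xi_B=\chi_B\{Y_B-\nabla\Psi_{S_B}(\eta_B)\}$. Taylor's theorem, shift invariance and $H_B\mathbf 1=0$ give
$$U_B=\xi_B+H_B(\eta_B-t_B)+O(\|\Delta_B\|^2).$$
Consequently,
$$\hat b_j-\beta_j-\mathfrak b=\frac1N\sum_Bv_B'\xi_B+\Big(\frac1N\sum_BX_B'H_Bv_B-e_j\Big)'(\beta-\tilde\beta)+O(r).$$
By (4) and (5), the middle term is at most $C\lambda\sqrt{kr}\le Cr$ in absolute value.

*Normal approximation.* Condition also on all the $S_B$. This fixes $v$, $\hat\sigma$, $\mathfrak b$ and the remainder. The variables $v_B'\xi_B$ are then independent and centred, with bounded third moments. Chebyshev's inequality gives the $O_p$ statement.

Their average has variance $\sigma^2=N^{-2}\sum_B\chi_Bv_B'\nabla^2\Psi_{S_B}(\eta_B)v_B$. By (6), $|\sigma^2/\hat\sigma^2-1|\le C\sqrt r$. We may assume that $\sqrt N\,r$ is small, since otherwise the claimed bound is trivial. The Berry–Esseen theorem then bounds the Kolmogorov distance by $C(N^{-1/2}+\sqrt r+\sqrt N\,r)$. Since $r\ge c/N$, this and the excluded probability $C/n$ are at most $C\sqrt N\,r$. This proves (a).

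*The bias term.* Put $\delta_B=\alpha_B-\bar\alpha_B\mathbf 1$. Then $\mathfrak b=N^{-1}\sum_B(H_Bv_B)'\delta_B$ and $\|H_Bv_B\|\le C$, so $|\mathfrak b|\le C\sqrt\varepsilon$.

Now suppose that Assumption 4 holds, and drop all conditioning on the data. Relabel the units of each main block by an independent uniform permutation, denoted by a superscript $\pi$. The law $\nu_S$ is exchangeable and the minimum-norm solution of (5) is unique. So relabelling the data permutes the entries of each $H_Bv_B$ in the same way. Thus
$$\mathfrak b=\frac1N\sum_BF_B'\delta_B^\pi,$$
where the $F_B$ are bounded and measurable with respect to
$$\mathcal F=\sigma\big(\text{pilot data},\ (X_B^\pi,S_B)\text{ for all main }B\big).$$
The triples $(X_B^\pi,S_B,\delta_B^\pi)$ are independent of each other and of the pilot data. Given $\mathcal F$, the $\delta_B^\pi$ are therefore independent, with means $\bar\delta_B=\mathbb E[\delta_B^\pi\mid X_B^\pi,S_B]$. The conditional variance of $\mathfrak b$ is at most $C\varepsilon/N$, so
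$$\mathbb E|\mathfrak b|\le C\sqrt{\varepsilon/N}+\frac CN\sum_B\mathbb E\|\bar\delta_B\|. \tag{7}$$

Let $F$ be any vector-valued function with $\|F\|\le1$. The vectors $\delta_B^\tau$ sum to zero over all permutations $\tau$. Hence
$$\mathbb E\big[F(X_B^\pi,S_B)'\delta_B^\pi\big]=\frac1{K!}\sum_\tau\big\{\mathbb EF(X_B^\tau,S_B)-\mathbb EF(X_B,S_B)\big\}'\delta_B^\tau.$$
Pinsker's inequality gives $\mathrm{TV}(Q_\eta,Q_{\eta'})\le C|\eta-\eta'|$ on $[-2R,2R]$. For $i,i'\in B$, the laws of $(x_i,Y_i)$ and $(x_{i'},Y_{i'})$ are thus within $h_B+Co_B$ in total variation. By subadditivity over products, each term in braces has norm at most $C(h_B+o_B)$. Taking $F$ to be the direction of $\bar\delta_B$ gives
$$\mathbb E\|\bar\delta_B\|\le Co_B(h_B+o_B).$$
Insert this in (7) and apply the Cauchy–Schwarz inequality to obtain (b). ∎

*Proof of Corollary 1.* By Lemma 2, $N\ge cn$ with probability tending to one. The same lemma, Markov's inequality and $h\le1$ give $\varepsilon+h\sqrt\varepsilon=o_p(n^{-1/2})$. Assumption 2 holds for large $n$ when $N\ge cn$. Apply Theorem 2 conditionally on the blocks. ∎

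### Proof of Theorem 3

Put $\Omega_B=\Omega(\eta_B)$ and $\mathcal J=\sum_B\mathbb E[X_B'\Omega_BX_B]$. We first show that
$$\mathcal J\succeq(1-C'/\sqrt K)\,n\mathcal I, \tag{8}$$
where $C'$ denotes constants independent of $K$.

Fix a unit vector $\theta$. Write $x_i'\theta=W_i+a_i$, where $a_i=\bar x_i'\theta$ is deterministic, $|a_i|\le C'$ and $\mathbb EV_iW_i=0$. With sums over $i\in B$, put $Z=\sum V_iW_i$. Dropping the nonnegative term $a_B'\Omega_Ba_B$ gives
$$\theta'X_B'\Omega_BX_B\theta\ge\sum V_iW_i^2+2\sum V_iW_ia_i-\frac{Z^2}{\sum V_i}-2Z\,\frac{\sum V_ia_i}{\sum V_i}.$$
Since $\mathbb EZ^2\le C'K$ and $\sum V_i\ge K/C'$, the expectation is at least $\sum_{i\in B}\theta'\mathcal I_i\theta-C'\sqrt K$. The eigenvalues of each $\mathcal I_i$ lie in $[1/C',C']$. Also $N\le n/K$, and the main blocks miss at most $2n/K$ units. Summing over $B$ proves (8).

Now let $\theta=N\mathcal J^{-1}e_j$ and $u_B^0=\Omega_BX_B\theta$. Then $\|\theta\|\le C$, $\theta_j\ge c$, and
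$$\frac1N\sum_B\mathbb EX_B'u_B^0=e_j,\qquad\frac1N\sum_B\mathbb E\big[(u_B^0)'\Omega_B^+u_B^0\big]=\theta_j.$$
For a large constant $\Lambda$, put $u_B^1=u_B^0\mathbb 1\{\|u_B^0\|\le\Lambda\}$. Bounded fourth moments give $\mathbb E\|u_B^0-u_B^1\|^2\le C/\Lambda^2$, and hence $\|\mathbb EX_B'(u_B^0-u_B^1)\|\le C/\Lambda$. By Lemma 3(a), adding a correction of norm at most $C/\Lambda$ to $u_B^1$ gives a bounded $u_B\perp\mathbf 1$ with $\mathbb EX_B'u_B=\mathbb EX_B'u_B^0$. Chebyshev's inequality yields
$$\frac1N\sum_Bu_B'\Omega_B^+u_B\le\theta_j+C/\Lambda+o_p(1).$$

By Lemma 3(b) and the feasibility argument above, $v_B^*=\bar H_B^+u_B$ is feasible with probability tending to one when $A$ is large. Conditional Chebyshev then gives
$$N\hat\sigma^2\le\frac1N\sum_Bu_B'\bar H_B^+u_B+o_p(1).$$
Lemma 4(a), shift invariance and the Lipschitz property give $\bar H_B^+=\mathsf H(\eta_B,\eta_B)^++O(\|\Delta_B\|)$. By (6) and Lemma 4(b),
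$$N\hat\sigma^2\le(1-C_V/K)^{-1}(\theta_j+C/\Lambda)+o_p(1).$$
Finally, (8) gives $n\theta_j/N\le(1-C'/\sqrt K)^{-1}[\mathcal I^{-1}]_{jj}$. Choose $K$ and then $\Lambda$ large. ∎

### Proof of Theorem 4

*Part (a).* We may assume that $d_{(m)}>0$. By Lemma 2 and Markov's inequality, with probability at least $0.99$ we have $N\ge m/12$ and $\varepsilon+h\sqrt\varepsilon\le C\rho_m$. The condition on $m$ then implies Assumption 2. The result follows from Theorem 2 and $\sqrt{\varepsilon/N}\le\varepsilon+1/N$.

*Reduction for the lower bounds.* Suppose that two priors each give $\mathcal P$ probability at least $0.99$, and fix values of $\beta_j$ that differ by $\Delta$. If the two mixture laws of the data are within $1/2$ in total variation, then $r_n\ge\Delta/2$. Otherwise there would be two disjoint events, each with probability at least $0.94$ under its own mixture. For draws outside $\mathcal P$, we define the outcomes by clipping $\eta_i$ to $[-2R,2R]$.

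Let $P^\circ$ be uniform on $\{-1,1\}^p$. Under $P^\circ$, we have $\mathbb Ee^{(x'\theta)^2/4}\le\sqrt2$ for unit $\theta$. Under any law with $P^\circ$-density at most $2$, this expectation is at most $1+2(\sqrt2-1)<2$. Such a law satisfies Assumption 4 if its covariance is at least $I/2$. Below, $c_2,c_3$ are sufficiently small constants.

*Part (b).* With $\alpha=0$ and design $P^\circ$, compare $\beta=0$ with $\beta=c_2n^{-1/2}e_j$. Pinsker's inequality gives $r_n\ge cn^{-1/2}$.

Let $\mathcal U$ contain the units ranked $m,\dots,n$ by degree, so that $\sum_{i\in\mathcal U}d_i=T_m$. Outside $\mathcal U$ we set $\alpha_i=0$ and $P_i=P^\circ$. If $\Delta\le c_2m^{-1/2}$, these $m-1$ units contribute Kullback–Leibler divergence at most $Cc_2^2$. In both constructions below, the units are independent and each unit in $\mathcal U$ has the same law under the two mixtures. Membership in $\mathcal P$ is checked with
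$$\alpha'L_n\alpha\le2\sum_id_i\alpha_i^2,\qquad\sum_{i\sim i'}w_{ii'}\mathrm{TV}(P_i,P_{i'})^2\le2\sum_id_i\mathrm{TV}(P_i,P^\circ)^2. \tag{9}$$
Ratios with denominator $T_m=0$ are read as $\infty$. There is nothing more to prove if $\rho_m=0$.

**Case I: $E_x\ge E_\alpha$.** Put
$$\sigma=c_2\min\{\sqrt{E_\alpha/T_m},\,1/\log n\},\qquad\tau=c_2\min\{1,\sqrt{E_x/T_m}\},\qquad\Delta=\min\{\sigma\tau,\,c_2m^{-1/2}\}.$$
For $i\in\mathcal U$, draw $x_i\sim P^\circ$ and an independent centred Laplace variable $\zeta_i$ with scale $\sigma$. Under the first prior, $\beta=0$ and $\alpha_i=\zeta_i$. Under the second, $\beta=\Delta e_j$, $\alpha_i=\zeta_i-\Delta x_{ij}$, and $P_i$ is the conditional law of $x_i$ given $\alpha_i$. In both cases $\eta_i=\zeta_i$, so the laws of $(x_i,Y_i)$ agree.

Under the second prior, the conditional log odds of $x_{ij}=1$ are at most $2\Delta/\sigma$ in absolute value. Thus $|\mathbb E[x_{ij}\mid\alpha_i]|\le\tau$, so Assumption 4 holds and $\mathrm{TV}(P_i,P^\circ)\le\tau$. Under either prior,
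$$\mathbb E\alpha_i^2\le3\sigma^2,\qquad\mathbb P\big(\max_i|\alpha_i|>R\big)\le ne^{-(R-\Delta)/\sigma}.$$
By (9) and Markov's inequality, both priors give $\mathcal P$ probability at least $0.99$.

If $\sqrt{E_\alpha/T_m}\le1/\log n$, then $\sigma\tau\ge c_2^2\rho_m/2$. Otherwise $\sigma\tau\ge c_2^2(\log n)^{-2}$. This proves (b) in Case I.

**Case II: binomial outcomes and $E_x<E_\alpha$.** Here $\rho_m\le2E_\alpha/T_m$. Let $F_b(a)$ be the vector of probabilities $Q_{a+bx}(\{y\})$, indexed by $x=\pm1$ and the possible counts $y\ge1$. Fix $b=R/2$.

The coordinates of $F_b$ and the constant $1$ are linearly independent on $[-R,R]$. To see this, view the coordinates as rational functions of $e^a$. They vanish at $0$ and are bounded at infinity. Those with $x=1$ have one common pole, and those with $x=-1$ have a different one. In a linear relation, the sum of each group must therefore have no pole. It is then constant, and hence zero. The numerators within a group are distinct monomials, so all coefficients vanish.

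Let $\mathsf U$ be uniform on $[-R,R]$. The Gram matrix of these functions under $\mathsf U$ is invertible. So for each vector $e$ there is a function $\phi_e$ with
$$\int\phi_e\,d\mathsf U=0,\qquad\int F_b\,\phi_e\,d\mathsf U=e,\qquad\sup|\phi_e|\le C\|e\|.$$
Put $\pi=c_2\min(1,E_\alpha/T_m)$ and $\Delta=c_3\min(\pi,m^{-1/2})$. Under the first prior, $\beta=(b+\Delta)e_j$, and the $\alpha_i$ for $i\in\mathcal U$ are independent with law $\mathsf G=(1-\pi)\delta_0+\pi\mathsf U$. Under the second, $\beta=be_j$ and their law is $\mathsf G+\pi\phi_e\mathsf U$, where
$$e=\pi^{-1}\int(F_{b+\Delta}-F_b)\,d\mathsf G.$$
Since $\|e\|\le Cc_3$, this is a probability law for small $c_3$. The design is $P^\circ$ under both priors, and the laws of $(x_i,Y_i)$ agree for $i\in\mathcal U$ by construction. Both priors have $\mathbb E\alpha_i^2\le\pi R^2$. So (9) and Markov's inequality complete the proof of (b).

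*Part (c).* Put
$$s=\big\lfloor\min\{(k-3)/2,\sqrt{n/\ell}\}\big\rfloor,\qquad\tau=c_2\sqrt{\ell/n},\qquad\Delta=s\tau^2.$$
Then $\Delta$ has the order claimed for the lower bound. Draw a uniform $s$-subset $\mathcal S$ of the features other than $j$, and let $\zeta=\tau\sum_{l\in\mathcal S}x_l$. Under prior $\vartheta\in\{0,1\}$, set $\alpha=0$, give each row the $P^\circ$-density $1+\vartheta x_j\zeta$, and let $\eta=\zeta-\vartheta\Delta x_j$. We have $|\zeta|\le c_2$, $\operatorname{Cov}(x)\succeq(1-\sqrt\Delta)I$ and $\operatorname{runs}(\beta)\le2s+3\le k$. So these models lie in $\mathcal P$.

Let $\bar Q$ be the law under which $x\sim P^\circ$ and $Y$ is independent of $x$, with $\nu$-density $\bar f=\mathbb E_{P^\circ}f_\zeta$. Jensen's inequality gives $\bar f\ge e^{-\mathbb E\psi(\zeta)}\ge c$. For one observation, let
$$\Lambda_{\mathcal S}=(1+\vartheta x_j\zeta)f_\eta(Y)/\bar f(Y)-1.$$
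The map $\eta\mapsto f_\eta$ is smooth into $L^2(\nu)$ near zero. Since $\mathbb E\zeta^2=\Delta$, this gives $\mathbb E_{\bar Q}\Lambda_{\mathcal S}^2\le C\Delta$.

By symmetry, there is an orthogonal expansion
$$\Lambda_{\mathcal S}=\sum_{I\subset\mathcal S}\varphi_{|I|}(x_j,Y)\prod_{l\in I}x_l,$$
with coefficients that do not depend on $\mathcal S$. If $\vartheta=0$, then $\varphi_0=0$. If $\vartheta=1$, write $\dot f$ for the derivative in $\eta$. Then in $L^2(\nu)$,
$$\bar f\varphi_0=x_j\mathbb E[\zeta f_\zeta]-\Delta x_j\mathbb E\dot f_\zeta-\Delta\,\mathbb E[\zeta\dot f_\zeta]+O(\Delta^2).$$
The odd moments of $\zeta$ vanish and $\mathbb E\zeta^4\le3\Delta^2$. The three expectations are therefore $\Delta\dot f_0+O(\Delta^2)$, $\dot f_0+O(\Delta)$ and $O(\Delta)$. Hence $\mathbb E_{\bar Q}\varphi_0^2\le C\Delta^4$.

Let $\mathcal S'$ be an independent copy of $\mathcal S$, and put $o=|\mathcal S\cap\mathcal S'|$. Since $\binom oa\le(o/s)\binom sa$ for $a\ge1$,
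$$\mathbb E_{\bar Q}[\Lambda_{\mathcal S}\Lambda_{\mathcal S'}]=\sum_{a=0}^o\binom oa\mathbb E_{\bar Q}\varphi_a^2\le C\Delta^4+C\tau^2o.$$
Also $\mathbb P(I\subset\mathcal S')\le\{s/(p-1)\}^{|I|}$, so $\mathbb Ez^o\le\exp\{zs^2/(p-1)\}$ for $z\ge1$. The $\chi^2$ divergence of either mixture from $\bar Q^{\otimes n}$ therefore satisfies
$$1+\chi^2=\mathbb E\big(1+\mathbb E_{\bar Q}[\Lambda_{\mathcal S}\Lambda_{\mathcal S'}]\big)^n\le\exp\left\{Cn\Delta^4+\frac{s^2(np)^{Cc_2^2}}{p-1}\right\}.$$
Here $n\Delta^4\le c_2^8\ell^2/n\le c_2^8$ and $s^2\le n\le p^{1/(1+\gamma)}$. For small $c_2$ and large $n$, we obtain $\chi^2\le1/4$. Each mixture is then within $1/4$ of $\bar Q^{\otimes n}$ in total variation, and the reduction applies. ∎

### Proof of Corollary 2

(a) Under (2), $k^2\ell+\ell^2=o(n)$. Theorem 4(a) with $m=\lceil qn\rceil$ gives $r_n=O(n^{-1/2})$.

Conversely, suppose that $r_n\le C_0n^{-1/2}$. Since $\ell\to\infty$, Theorem 4(c) forces $k\ell=O(\sqrt n)$. In Theorem 4(b), take $m=\lceil qn\rceil$, with $q$ so small that $cm^{-1/2}>C_0n^{-1/2}$ for large $n$. The minimum in that bound must then equal $\rho_m$ for large $n$, so $\rho_m=O(n^{-1/2})$.

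(b) A minimizing $m$ satisfies $m\ge(\rho^*)^{-2}$. The hypothesis gives $k^2\ell+\ell^2=o(m)$ and $k\ell/m=O(m^{-1/2})$. Hence $r_n=O(\rho^*)$ by Theorem 4(a).

For the lower bound, note that $\rho^*=O((\log n)^{-2})$. If $\rho_n<n^{-1/2}$, then $\rho^*\le2n^{-1/2}\le Cr_n$. Otherwise let $m$ be the first index with $\rho_m\ge m^{-1/2}$. Since $\rho_m$ is nondecreasing and $\rho^*\to0$, we have $m\ge2$. Then $\rho^*\le2(m-1)^{-1/2}\le3m^{-1/2}$, and Theorem 4(b) gives $r_n\ge c\rho^*$.

(c) Here $T_1\asymp T_{\lceil n/2\rceil}\asymp nd$. Apply Theorem 4(a) with $m=\lceil n/2\rceil$, Theorem 4(b) with $m=1$, and Theorem 4(c). ∎
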